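# The Price of Validity in Low-Rank Models of Multivariate CDFs and Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing a joint distribution as a short sum of separable terms is a basic way to make it tractable. Amiridi and Sidiropoulos do this by fitting the grid-sampled cumulative distribution function (CDF), in least squares, with a rank-$R$ tensor whose factors are valid CDFs and whose weights are probabilities. We ask what these constraints cost. For any fixed number $N\ge3$ of variables, the worst-case error of their model has exact order $(\log R)^{N-1}/R$. Allowing negative weights of subpolynomial total size raises the optimal exponent from $1$ to $1+\frac1{2N-2}$. This gain is lost as soon as the fitted tensor must be a CDF, even if its factors are unconstrained. For copulas with bounded density, the constrained model still has exponent $1$, while the unconstrained one has exponent $1+\frac1{N-1}$.

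## 1 Introduction

Compact models of a joint distribution support sampling, marginalization and the evaluation of box probabilities. Amiridi and Sidiropoulos [1] obtain one from the Canonical Polyadic Decomposition (CPD) of a grid-sampled CDF. They require every factor column to be a univariate CDF and the weights to lie in the simplex, so the fit is a naive Bayes model with $R$ hidden states.

This model is exact for a large enough rank, which grows with the grid. Its usefulness depends on how quickly the error falls with $R$, however fine the grid. There is reason to expect a fast rate. A CDF has been integrated once in each variable, and the CPD is known to exploit this kind of smoothness [10].

We show that the validity constraints remove this advantage. In the worst case, $R$ components with arbitrary non-parametric factors do no better, up to a constant, than $R$ point masses. The same components become polynomially more efficient once some of them may be subtracted.

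### 1.1 Contributions

For fixed $N\ge3$, the worst-case root-mean-square error at rank $R$ is as follows.

| Model | All distributions | Bounded density |
|---|---|---|
| Nonnegative weights, as in [1] | $\Theta\big((\log R)^{N-1}/R\big)$ | $R^{-1+o(1)}$ |
| Signed weights of polylogarithmic total size | $R^{-1-\frac1{2N-2}+o(1)}$ | $R^{-1-\frac1{N-1}+o(1)}$ |

In addition:

- Every lower bound is attained by a copula, so transforming the marginals does not avoid it.
- Constraining only the sum to be a CDF still gives exponent $1$ over all distributions. For $N\ge4$, even the logarithmic factor is unchanged.
- An explicit algorithm attains the signed rates. Weights of bounded total size come arbitrarily close to both signed exponents.

## 2 Background

### 2.1 Related work

**Low-rank distributions:** Kargas, Sidiropoulos and Fu [2] showed that every probability mass function (PMF) has an exact naive Bayes representation, and [1] carries this over to CDFs. Vandermeulen and Ledent [3] study density estimation with such models. Grothe and Rieger [4] truncate singular value decompositions of bivariate copulas and observe that nonnegativity can fail. Separations between exact real and nonnegative ranks of probability tensors appear in [5]. These works do not determine the worst-case CDF error at a given rank.

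**Point masses:** When every component is a point mass, our error is an $L_2$ discrepancy. Its order for the uniform distribution is $(\log R)^{(N-1)/2}/R$, with the lower bound due to Roth [6]. For the worst distribution, the best bounds we know are $(\log R)^{N-1/2}/R$ from above [7] and Ullrich's $(\log R)^{N-3/2}/R$ from below [8]. The latter also allows real weights.

Theorem 1 closes this gap for nonnegative weights, but its main content is that the lower bound survives arbitrary product components. The argument in [8] counts the possible positions of the atoms. It does not apply to components that each contain $N$ free functions.

**Unconstrained rank:** The exponent $N/(N-1)$ for functions with a bounded mixed derivative goes back to Temlyakov. See Bazarkhanov and Temlyakov [10], and Malykhin [11] for lower bounds from sign patterns. Theorem 3(b,c) adapts these ideas to grids and serves as our benchmark.

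**Borrowed tools:** Our algorithm adds thresholding to Smolyak's construction [12]. The upper bound in Theorem 1 combines iterated rounding [13] with recombination [14]. The lower bounds use Roth's Haar functions [6], Faure's nets [15], a spectral estimate in the spirit of [9], and the two-source extractors of Chor and Goldreich [16]. Appending digits to make a constraint locally checkable is an idea from probabilistically checkable proofs.

### 2.2 Notation, Definitions, and Preliminaries

Unless stated otherwise, $N\ge3$ and $R\ge2$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $N$. For a multi-index, $|j|=\sum_nj_n$. The symbol $\circ$ denotes the outer product.

For a real tensor $\nu$ on a grid $G=[I_1]\times\dots\times[I_N]$, put
$$F_\nu(y)=\sum_{x\le y}\nu(x),\qquad \|F\|=|G|^{-1/2}\|F\|_F .$$
The map $\nu\mapsto F_\nu$ applies an invertible matrix along each mode. It therefore preserves the CP rank and the rank of every unfolding. Its inverse is an $N$-fold difference, so
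$$\|\nu\|_F\le 2^N|G|^{1/2}\|F_\nu\|.\tag{1}$$

A *copula* is a PMF on $G$ with uniform marginals. The *density* of a PMF $\mu$ is $|G|\mu$. The *error* of $\nu$ for $\mu$ is $\|F_\mu-F_\nu\|$.

Let $\mathcal M(R,\Lambda)$ consist of the tensors
$$\nu=\sum_{h\le R}\lambda_h\,\pi_{h,1}\circ\dots\circ\pi_{h,N},\qquad \sum_h\lambda_h=1,\quad \sum_h|\lambda_h|\le\Lambda,$$
where each $\pi_{h,n}$ is a PMF. The case $\Lambda=1$ is the feasible set of [1]. Define
$$E(R,\Lambda)=\sup_{G,\mu}\ \inf_{\nu\in\mathcal M(R,\Lambda)}\|F_\mu-F_\nu\|,$$
where the supremum is over all grids and PMFs. We write $E_\kappa$ when the density of $\mu$ is restricted to be at most $\kappa$.

We use two published results.

- **Vaaler [17].** The section of $[-1,1]^M$ by a $d$-dimensional linear subspace has volume at least $2^d$.
- **Warren, in the form of [18].** If $p\ge v$, then $p$ real polynomials of degree at most $N$ in $v$ variables realize at most $(8eNp/v)^v$ sign patterns in $\{-,0,+\}^p$.

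## 3 Methodology

### 3.1 Approximating multivariate CDFs

We start with the constrained model. The *odd–even unfolding* is the matrix whose rows are indexed by the odd-numbered variables and whose columns are indexed by the even-numbered ones. Its rank is at most the CP rank. All proofs are in Section 7.

**Theorem 1.**

(a) $E(R,1)\asymp(\log R)^{N-1}/R$, and a copula attains the lower bound.

(b) If $N\ge4$, the same lower bound holds against every PMF whose odd–even unfolding has rank at most $R$.

(c) If $N\in\{2,3\}$ and $\eta>0$, there is a copula for which every PMF of real CP rank at most $R$ has error at least $c_\eta R^{-1-\eta}$.

Next we allow negative weights. Put
$$\alpha=1+\frac1{2N-2},\qquad \alpha'=1+\frac1{N-1}.$$

**Theorem 2.**

(a) For every $\Lambda\ge1$, we have $E(R,\Lambda)\ge c\,\Lambda^{-(N-1/2)}R^{-\alpha}$, and a copula attains this bound.

(b) $E(R,C\log^NR)\le CR^{-\alpha}\log^{3N}R$. For every $\eta>0$ there are constants $\Lambda_\eta,C_\eta$, independent of $R$, with $E(R,\Lambda_\eta)\le C_\eta R^{-\alpha+\eta}$.

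The hard copulas in these two theorems have sparse supports. The gap is wider for bounded densities.

**Theorem 3.**

(a) There is a copula with density in $[1/100,8]$ for which every element of $\mathcal M(R,1)$ has error at least $c/(R\log^2R)$.

(b) Both bounds of Theorem 2(b) hold for $E_\kappa$, with $\alpha'$ in place of $\alpha$ and an extra factor $\sqrt\kappa$.

(c) There is a copula with density in $[1/2,3/2]$ for which every real tensor of CP rank at most $R$ has error at least $cR^{-\alpha'}$.

Together with the upper bound of Theorem 1, this gives the last column of the table for every fixed $\kappa\ge8$.

### 3.2 Modeling and Interpretation

Consider three variables with bounded copula density and a target error $\epsilon$. Up to logarithms, the constrained model can need $\epsilon^{-1}$ hidden states, whereas $\epsilon^{-2/3}$ signed components always suffice. A signed model still evaluates its marginals and box masses in closed form, but it cannot be sampled as a mixture.

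The loss comes from the absence of cancellation. A small CDF error forces the model to put little mass where the target has little. With nonnegative weights, most individual components must then avoid those regions. We arrange that a product distribution can do so only by concentrating on very few values.

Theorem 1(a) needs three variables. For $N=2$, cut the distribution into $R$ vertical strips of equal mass, splitting atoms if necessary. Replace each strip by the product of its marginals. A quadrant's vertical edge cuts at most one strip, so the error is $1/R$ times a covariance of indicators. It is therefore at most $1/(4R)$.

## 4 Algorithmic approach

The signed approximation is a truncated multiscale expansion. Fix integers $\beta\ge2$ and $L\ge1$.

On axis $n$, the cell of depth $0$ is $[I_n]$. A cell with $S$ points splits into $\min(\beta,S)$ intervals whose sizes differ by at most one. Cells of depth $j$ thus have at most $\lceil I_n\beta^{-j}\rceil$ points. Let $r_j(x)$ be the first point of the depth-$j$ cell containing $x$, and put
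$$\Delta_0(x)=\delta_{r_0(x)},\qquad \Delta_j(x)=\delta_{r_j(x)}-\delta_{r_{j-1}(x)}.$$

A box $B$ of level $j=(j_1,\dots,j_N)$ is a product of cells of these depths. The tensor $\Delta_B=\Delta_{j_1}(x_1)\circ\dots\circ\Delta_{j_N}(x_N)$ is the same for all $x\in B$. Telescoping gives the finite expansion
$$\mu=\sum_j\ \sum_{B\text{ of level }j}\mu(B)\Delta_B.\tag{2}$$

> **Algorithm 1: Signed CDF-CPD**
>
> **Input:** $\mu,\beta,L$. Set $K=\beta^{L(N-1)/N}$.
>
> 1. For each $|j|\le L$, sum all level-$j$ terms of (2). Cut the sum into fibers along an axis with the largest $j_n$. Make the positive and negative parts of each fiber separate components.
> 2. For each $L<|j|\le2L$, keep the terms with $\mu(B)>1/K$. Make each of their point masses a component.
>
> **Output:** the sum $\nu$ of these components.

**Lemma 1.** Let $\Lambda=2^N(2L+1)^N$. The output lies in $\mathcal M(\Lambda K,\Lambda)$ and has error at most $C\beta^{2N}L^{N-1}K^{-\alpha}$. If $\mu$ has density at most $\kappa$, the error is at most $C\sqrt\kappa\,\beta^{2N}L^{N-1}K^{-\alpha'}$.

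## 5 Worst-Case Study

In place of experiments, we describe the three families behind the main lower bounds.

**A self-checking copula (Theorem 1):** Let $q$ be the least power of two with $q\ge\max(N,4)$, and fix distinct $a_1,\dots,a_N\in\mathbb F_q$. For a large integer $t$, put
$$b=10Nt,\qquad m=Nb-t,\qquad M=q^m.$$
For $f\in\mathbb F_q[X]$ of degree less than $m$, let $u_n\in\mathbb F_q^b$ list its first $b$ coefficients in powers of $X-a_n$. The Chinese remainder theorem gives the following.

> **Net property.** If $0\le j_n\le b$, exactly $q^{\max(m-|j|,0)}$ of these polynomials agree with a given $f$ in the first $j_n$ digits of $u_n$ for every $n$.

In particular, the tuples $(u_1,\dots,u_N)$ form a subspace of codimension $t$. Write its equations as $\sum_nH_nu_n=0$, with $H_n\in\mathbb F_q^{t\times b}$. Let $z=(H_1u_1,\dots,H_Nu_N)$, which has $b/10$ digits.

For $N\le4$, let $u'$ and $u''$ be the first and second halves of $u$. For $N\ge5$, let both equal $u$. With indices modulo $N$, define the four-block words
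$$y_n(f)=(u_n,\ z,\ u''_{n-1},\ u'_{n+1}).$$
Axis $n$ of the grid lists the possible words $y_n(f)$ in lexicographic order. Since $y_n$ is linear, these words are equally likely for uniform $f$, and the words sharing a prefix of a given length form intervals of equal size.

Let $\mathcal X=\{(y_1(f),\dots,y_N(f))\}$, a set of $M$ grid points. The uniform PMF on $\mathcal X$ is a copula. Our hard example is a reweighting of it.

**A modular copula (Theorem 2):** This is the uniform PMF on
$$\mathcal S=\{x\in[k]^N:\ x_1+\dots+x_N\equiv0\pmod k\}.$$

**A triangle copula (Theorem 3):** Let $k$ be even. Each of the first three axes is $[k]\times\{\pm1\}$, in any order, and any further axes are single points. Let $\gamma$ be a $k\times k$ sign matrix whose right half is the negative of its left half.

Draw $i_1,i_2,i_3$ independently and uniformly from $[k]$. Let $\mu_0$ be the law of the variables $x_n=(i_n,\gamma(i_n,i_{n+1}))$, with indices modulo $3$. The rows of $\gamma$ are balanced, so $\mu_0$ is a copula, and its density takes the values $0$ and $8$. The triangle copula is $0.99\mu_0+0.01/|G|$, for a matrix $\gamma$ chosen in Section 7.6.

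## 6 Conclusions

Requiring a low-rank CDF model to be a naive Bayes model costs a power of the rank. We have identified this power for arbitrary distributions and for bounded densities.

The results concern approximation in fixed dimension, and the hard copulas and their grids depend on $R$. We have not determined the logarithmic factors in Theorems 2 and 3, or the exact order of $E(R,1)$ for $N=2$. For arbitrary distributions and weights of unlimited size, our bounds only place the exponent between $\alpha$ and $\alpha'$.

## 7 Supplementary Material

### 7.1 From CDF error to box masses

**Lemma 2.** Let $\mu$ be a copula and let $\nu$ be a PMF with error $\epsilon$. Cut each axis into intervals of equal size, giving $T$ boxes. The total variation distance between the induced distributions on boxes is at most $C(T\epsilon)^{1/(N+1)}$.

**Proof.** Put $\theta=(T\epsilon)^{1/(N+1)}$. We may assume $0<\theta\le1/2$. Let $S_n$ be the side lengths of the boxes, and choose independent uniform $e_n\in\{0,\dots,\lceil\theta S_n\rceil-1\}$. Obtain $B^e$ from $B$ by removing $e_n$ points from both ends of side $n$. Since $\nu\ge0$,
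$$(\mu(B)-\nu(B))_+\le\mu(B\setminus B^e)+|\mu(B^e)-\nu(B^e)|.$$
The first terms sum to at most $2N\theta$, because $\mu$ has uniform marginals.

The second term is at most the sum of $|F_\mu-F_\nu|$ over the $2^N$ inclusion–exclusion corners of $B^e$. Corners with a zero coordinate contribute nothing. For each type of corner, its location determines $(B,e)$. There are at least $\theta^N|G|/T$ choices of $e$, and $\sum_y|F_\mu(y)-F_\nu(y)|\le|G|\epsilon$. The second terms therefore have expected sum at most $2^NT\theta^{-N}\epsilon=2^N\theta$. ∎

### 7.2 The upper bound in Theorem 1

Identify grid points with equal cells of $[0,1)^N$, so that $\|\cdot\|$ is the $L_2$ norm. Then $F_{\delta_x}$ is a product of half-line indicators.

In the univariate Haar basis, level $0$ is the constant and level $j\ge1$ has $2^{j-1}$ functions. The level-$j$ part of a half-line indicator has squared norm at most $2^{-j}$. Let $P$ project onto the product levels with $|j|\le L$. Then
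$$\|(1-P)F_{\delta_x}\|^2\le\sigma^2:=C2^{-L}L^{N-1}.$$
Put $D=1+\operatorname{rank}P\asymp2^LL^{N-1}$.

Start from $\nu=\mu$, and call $x$ *active* if $0<\nu(x)<1/D$. Suppose $k>2D$ points are active. The vectors $v$ supported on them with $\sum_x v(x)=0$ and $PF_v=0$ form a space of dimension at least $k/2$. The sum of $\|F_v\|^2$ over an orthonormal basis of this space is at most $k\sigma^2$. So some unit vector $v$ in it has $\|F_v\|^2\le2\sigma^2$.

Along this direction, the function
$$\Psi(\nu)=\|F_\nu-F_\mu\|^2-2\sigma^2\|\nu-\mu\|_F^2$$
is concave. Consider the segment on which the active entries stay in $[0,1/D]$, and move to an endpoint that does not increase $\Psi$. At least one point becomes inactive.

The process ends at a PMF with at most $3D$ atoms and $\Psi\le0$. No entry has changed by more than $1/D$, so $\|\nu-\mu\|_F^2\le2/D$. The error is at most $2\sigma/\sqrt D\le C2^{-L}$. The largest $L$ with $3D\le R$ gives the bound. Bounded values of $R$ are absorbed in the constant. ∎

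### 7.3 Properties of the self-checking copula

Call a PMF *admissible* if it lies in $\mathcal M(R,1)$, or if $N\ge4$ and its odd–even unfolding has rank at most $R$.

**Lemma 3.** Let $\mu$ be a copula supported on $\mathcal X$, and let $\nu$ be admissible with error $\epsilon$. There is a set $Z\subseteq\mathcal X$ with $|Z|\le R$ and
$$\nu(G\setminus Z)\le C\big(Mq^{-b/3}\epsilon\big)^{1/(N+1)}.$$

**Proof.** *Step 1: $\nu$ is nearly supported on $\mathcal X$.* A test reads prefixes on two axes. A grid point passes if some point of $\mathcal X$ has the same two prefixes. For each $n$, use three tests, which read:

1. the first two blocks on axes $n$ and $n+1$;
2. the first three blocks on axis $n$, and the first block on axis $n-1$;
3. the whole word on axis $n$, and the prefix $u'$ on axis $n+1$.

Suppose a point passes all tests. By the first family, its second blocks share a common value $z=(z_1,\dots,z_N)$, with $z_n=H_nu_n$ and $\sum_nz_n=0$. Hence the first two blocks on all axes come from a single polynomial. The other tests force the last two blocks, so the point lies in $\mathcal X$.

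Each test reads at most $2.6b$ digits if $N\le4$, and at most $4.1b$ if $N\ge5$. Since $t\le b/30$, this is at most $m-b/3$. Each test is thus decided by a partition into at most $Mq^{-b/3}$ equal boxes. The third family also shows that
$$I_n\le Mq^{-b/3}.\tag{3}$$
The PMF $\mu$ never fails a test. Lemma 2 and a union bound give
$$\tau:=\nu(G\setminus\mathcal X)\le C\big(Mq^{-b/3}\epsilon\big)^{1/(N+1)}.$$

*Step 2: mixtures of products.* Axes $n-1$ and $n+1$ together contain $u_n$. Consequently, no two points of $\mathcal X$ differ in exactly one coordinate.

Suppose component $h$ has mass $\tau_h$ outside $\mathcal X$. Draw a point from it, then resample coordinate $n$. With probability at least $1-2\tau_h$, both points lie in $\mathcal X$ and so coincide. Therefore
$$\max_a\pi_{h,n}(a)\ge\sum_a\pi_{h,n}(a)^2\ge1-2\tau_h.$$
The component thus has an atom of mass at least $1-2N\tau_h$. Let $Z$ consist of those of these atoms that lie in $\mathcal X$. Since $\sum_h\lambda_h\tau_h=\tau$, we get $\nu(G\setminus Z)\le(2N+1)\tau$.

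*Step 3: low-rank unfoldings.* For $N=4$, both cyclic neighbours of an axis have the opposite parity. For $N\ge5$, at least one does, and it contains all of that axis's first block. So the odd axes determine $f$, and so do the even axes. The points of $\mathcal X$ therefore occupy distinct rows and distinct columns of the unfolding.

Let $Z$ consist of the points of $\mathcal X$ whose $\nu$-mass exceeds that of the rest of their row. The corresponding square submatrix is strictly diagonally dominant, so $|Z|\le R$. The remaining points of $\mathcal X$ have total mass at most $\tau$. Hence $\nu(G\setminus Z)\le2\tau$. ∎

We next show that the error detects most reweightings of $\mathcal X$. Choose $s$ with $q^{s-1}<t^{N-1}\le q^s$, and put $L=m-s$. For large $t$ we have $N\le s\le t$.

Consider the levels $j\in\{0,\dots,b-1\}^N$ with $|j|=L$. The numbers $b-1-j_n$ sum to $t+s-N<b$, so the number of these levels is
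$$J=\binom{t+s-1}{N-1}\asymp t^{N-1}\asymp q^s.$$
Each level defines $q^L$ dyadic boxes, by fixing the first $j_n$ digits on axis $n$. Let $\mathcal B$ be the set of all these boxes. Then $|\mathcal B|=Jq^L\le CM$.

For $x\in B$, let $\xi_n$ be the fraction of side $n$ of $B$ that strictly precedes $x_n$. Put $\phi_B(x)=\prod_n\min(\xi_n,1-\xi_n)$, with $\phi_B=0$ outside $B$, and define
$$(\Phi v)_B=\sum_xv(x)\phi_B(x).$$

Let $h_B$ be the product Haar function on $B$, each factor being $-1$ on the left half and $+1$ on the right half. These functions are orthogonal, with $\|h_B\|^2=q^{-L}$. Summing over $y\ge x$ gives $\langle F_v,h_B\rangle=q^{-L}(\Phi v)_B$. By Bessel's inequality, and because each point lies in $J$ boxes,
$$\|\Phi v\|_2\le q^{L/2}\|F_v\|\le C\sqrt{M/J}\,\|F_v\|,\qquad\|\Phi v\|_1\le J\|v\|_1.\tag{4}$$

**Lemma 4.** For large $t$ there is a subspace $U\subseteq\mathbb R^{\mathcal X}$ of dimension $d\ge cM$ such that every $w\in U$ has zero marginals and satisfies $\|\Phi w\|_2\ge c\sqrt J\|w\|_2$.

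**Proof.** Let $\mathbf W(x,x')=\sum_B\phi_B(x)\phi_B(x')$ for $x,x'\in\mathcal X$.

Fix a level. The condition that $\xi_n\in[\frac14,\frac14+\frac1q)$ for all $n$ specifies one further digit on each axis. Since $L+N\le m$, the net property shows that a fraction $q^{-N}$ of $\mathcal X$ satisfies it. Therefore
$$\operatorname{tr}\mathbf W\ge(16q)^{-N}JM.$$

The entry $\mathbf W(x,x')$ is at most the number of levels at which $x$ and $x'$ share a box. Write $j\vee j'$ for the coordinatewise maximum. If $|j\vee j'|=L+i$, then $|j_n-j'_n|\le i$ for all $n$. The net property now gives
$$\operatorname{tr}\mathbf W^2\le M\sum_{j,j'}q^{\max(m-|j\vee j'|,0)}\le M\Big(J^2+Jq^s\sum_{i\ge0}(2i+1)^Nq^{-i}\Big)\le CMJ^2.$$

The eigenvalues exceeding $\operatorname{tr}\mathbf W/(2M)$ carry at least half of the trace. By Cauchy–Schwarz, there are at least $(\operatorname{tr}\mathbf W)^2/(4\operatorname{tr}\mathbf W^2)\ge cM$ of them. In the span of their eigenvectors, impose zero marginals. By (3), this costs only $\sum_nI_n=o(M)$ dimensions. ∎

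### 7.4 The lower bounds in Theorem 1

**Parts (a) and (b).** Let $Q=U\cap[-1,1]^{\mathcal X}$. Every $w\in Q$ gives a copula $\mu_w=(\mathbf 1_{\mathcal X}+w)/M$. Assume $R\le d/4$, and suppose that every $\mu_w$ has an admissible approximation $\nu$ with error at most $\delta J/M$, where $\delta\le1$.

By Lemma 3, $\nu=\nu_Z+\rho$, where $\nu_Z$ is supported on a set $Z$ of at most $R$ points of $\mathcal X$, and
$$\|\rho\|_1\le\tau_t:=C(Jq^{-b/3})^{1/(N+1)}.$$
Since $J$ is polynomial in $t$, we have $\sqrt J\,\tau_t\to0$.

Let $v$ retain the $\lfloor d/4\rfloor$ largest entries of $\Phi\rho$. Every other entry is at most $4\|\Phi\rho\|_1/d$. By (4), $\|\Phi\rho-v\|_2\le CJ\tau_t/\sqrt M$. Applying (4) also to $\mu_w-\nu$, we obtain
$$\|\Phi w+\Phi\mathbf 1_{\mathcal X}-M\Phi\nu_Z-Mv\|_2\le C(\delta+\sqrt J\tau_t)\sqrt{JM}.$$

By Lemma 4, $\Phi|_U$ has a left inverse $\mathbb R^{\mathcal B}\to U$ of norm at most $C/\sqrt J$. Applying it shows that $w$ lies within distance $\zeta\sqrt M$ of an affine subspace of $U$, where
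$$\zeta=C(\delta+\sqrt J\tau_t).$$
This subspace has dimension at most $d/2$. It depends only on $Z$ and the support of $v$, so there are at most $2^{M+|\mathcal B|}\le2^{CM}$ possibilities for it.

A Euclidean ball of radius $\sqrt M$, in any dimension, has volume at most $e^{\pi M}$, because $\int e^{-\pi|x|^2}dx=1$. The set $Q$ lies in such a ball. Suppose $\zeta\le1$. Splitting into directions parallel and orthogonal to one of the affine subspaces, the part of $Q$ near it has volume at most $e^{2\pi M}\zeta^{d/2}$. Vaaler's theorem gives
$$2^d\le2^{CM}e^{2\pi M}\zeta^{d/2}.$$
Since $d\ge cM$, this forces $\zeta\ge c$. That is a contradiction when $\delta$ is a small constant and $t\ge t_0(N)$.

Finally, take the least $t\ge t_0$ for which the bound $cM$ of Lemma 4 is at least $4R$. Consecutive values of $M$ differ by a constant factor. Hence $M\asymp R$ and $J\asymp(\log R)^{N-1}$, which proves both parts.

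**Part (c).** Let the first two axes be $[k]^\ell$ in lexicographic order, and let a third axis, if present, be a single point. Let $\mu$ be uniform on the pairs consisting of a word and its reversal.

Equality of the $i$th pair of matching digits is decided by prefixes of lengths $i$ and $\ell+1-i$, hence by $k^{\ell+1}$ boxes. Suppose a PMF $\nu$ of rank at most $R$ has error at most $c_\ell k^{-\ell-1}$, for a small $c_\ell$. By Lemma 2, it has mass at most $0.1$ outside the support of $\mu$, and its first marginal is within total variation $0.1$ of uniform.

The diagonal dominance argument of Lemma 3 puts mass at least $0.8$ on $R$ points. Thus $R\ge0.7k^\ell$, which fails for $k=\lceil(2R)^{1/\ell}\rceil$. The error is therefore at least $c'_\ell R^{-1-1/\ell}$. Take $\ell\ge1/\eta$. ∎

### 7.5 Signed weights

**Proof of Lemma 1.** At most $(2L+1)^N$ levels are used. Each contributes $\ell_1$ norm at most $2^N$. Level $0$ has total mass one, and all other terms have total mass zero.

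A level with $|j|\le L$ is supported on a subgrid with at most $\beta^{j_n}$ points on axis $n$. It therefore has at most $\beta^{|j|(1-1/N)}\le K$ fibers. The positive and negative parts of a fiber are multiples of product PMFs. Any other level keeps at most $K$ boxes, each with at most $2^N$ atoms. Hence $\nu\in\mathcal M(\Lambda K,\Lambda)$.

The function $F_{\Delta_B}$ is bounded by $1$ in absolute value. It vanishes outside the parent of $B$, the box containing $B$ whose depths are $\max(j_n-1,0)$.

If $\Delta_B\ne0$ and $j_n\ge1$, side $n$ of the parent has at least two points. Then $I_n\beta^{1-j_n}>1$, so that side has at most $2I_n\beta^{1-j_n}$ points. The parent thus occupies at most a fraction $(2\beta)^N\beta^{-|j|}$ of $G$.

Each grid point lies in the parents of at most $\beta^N$ boxes of a given level. By Cauchy–Schwarz and $\sum_B\mu(B)\le1$, the discarded part $\rho_j$ of level $j$ satisfies
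$$\|F_{\rho_j}\|^2\le2^N\beta^{2N-|j|}\max_B\mu(B).$$
Here the maximum is over discarded boxes with $\Delta_B\neq0$. It is at most $1/K$ for $L<|j|\le2L$, and at most $1$ beyond. Summing norms over levels bounds the error by
$$C\beta^NL^{N-1}\big(\beta^{-L/2}K^{-1/2}+\beta^{-L}\big)\le C\beta^NL^{N-1}K^{-\alpha}.$$

If the density is at most $\kappa$, the maximum is at most $\kappa(2\beta)^N\beta^{-|j|}$. The error is then at most $C\sqrt\kappa\,\beta^{2N}L^{N-1}\beta^{-L}$, and $\beta^{-L}=K^{-\alpha'}$. ∎

**Proof of Theorems 2(b) and 3(b).** We may assume that $R$ is large. First take $\beta=2$ and the largest $L$ with $\Lambda K\le R$. Then $L\asymp\log R$ and $K\asymp R/\log^NR$. Since $\alpha,\alpha'\le3/2$, Lemma 1 gives the bounds with logarithms.

Alternatively, fix $L\ge3N/\eta$ and take the largest $\beta$ with $\Lambda K\le R$. Then $\Lambda$ is constant, $K\ge c_\eta R$, and $\beta^{2N}\le K^\eta$. ∎

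**Proof of Theorem 2(a).** Put $\theta=1/(4N\Lambda)$ and $k=\lceil\theta^{-1}(2R)^{1/(N-1)}\rceil$. Let $\mu$ be the modular copula and let $\nu\in\mathcal M(R,\Lambda)$.

Call $x\in\mathcal S$ *heavy for $h$* if $\pi_{h,n}(x_n)>\theta$ for every $n$. Any $N-1$ coordinates determine a point of $\mathcal S$, which has two consequences. First, at most $\theta^{-(N-1)}$ points are heavy for $h$. Second, by conditioning on the other coordinates, component $h$ gives mass at most $\theta$ to $\{x\in\mathcal S:\pi_{h,n}(x_n)\le\theta\}$.

Let $V$ be the set of points of $\mathcal S$ that are heavy for no component. Then $\mu(V)\ge1/2$ and $|\nu(V)|\le N\theta\Lambda=1/4$. Cauchy–Schwarz gives $\|\mu-\nu\|_F\ge\frac14k^{-(N-1)/2}$. By (1), the error is at least
$$2^{-N-2}k^{-(N-1/2)}\ge c\,\Lambda^{-(N-1/2)}R^{-\alpha}.\qquad∎$$

### 7.6 Bounded densities

**Proof of Theorem 3(a).** Put $g((i,\omega),(i',\omega'))=\omega\gamma(i,i')$ and $D=\lceil130\ln(2k)\rceil$. Under $\mu_0$, we have $g(x_n,x_{n+1})=1$ for all three cyclic pairs. Call a pair *violated* when $g=-1$.

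Choose the left half of $\gamma$ uniformly at random. For sets $A,A'$ of size $D$, the sum of $g$ over $A\times A'$ is a weighted sum of independent signs. Each sign occurs in eight entries of $g$, so the squared coefficients sum to at most $8D^2$. By Hoeffding's inequality, the sum exceeds $D^2/2$ with probability at most $e^{-D^2/64}$.

Since $(2k)^{2D}e^{-D^2/64}<1$, we can fix $\gamma$ so that $g=-1$ on at least a quarter of every such rectangle. A PMF bounded by $1/D$ is a mixture of uniform PMFs on sets of size $D$. A product of two such PMFs is therefore violated with probability at least $1/4$.

Call a univariate PMF *concentrated* if its entries exceeding $1/(2D)$ carry more than half of its mass. There are at most $2D$ such entries. Any other PMF dominates one half of a PMF bounded by $1/D$. So a pair with neither factor concentrated is violated with probability at least $1/16$.

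Let $\mu$ be the triangle copula. Suppose the three pairwise marginals of $\nu\in\mathcal M(R,1)$ are within total variation $0.005$ of those of $\mu$. Each pair is violated with probability $0.005$ under $\mu$, so the expected number of violated pairs under $\nu$ is at most $0.03$.

Components for which this expectation is at least $1/16$ have total weight at most $0.48$. Every other component has at least two concentrated factors among its first three. Hence, for some fixed pair of axes, components of total weight at least $1/6$ are concentrated on both.

The corresponding marginal of $\nu$ gives mass at least $1/24$ to a set of at most $4D^2R$ cells. The same set has $\mu$-mass at most $8D^2R/k^2$. Thus
$$8D^2R/k^2\ge1/24-0.005>1/30.$$
This fails for a suitable even $k\asymp\sqrt R\log R$. For that $k$, some pairwise marginal differs by more than $0.005$. Lemma 2 with $T=4k^2$ then gives error at least $c/k^2\ge c/(R\log^2R)$. ∎

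**Proof of Theorem 3(c).** Let every axis be $[k]\times\{\pm1\}$. For a sign tensor $\sigma$ on $[k]^N$, let $\mu$ be the copula with density $1+\frac12\omega_1\cdots\omega_N\sigma(i)$.

For $\nu$ of real rank at most $R$, consider the $p=k^N$ entries of $\nu-(2k)^{-N}$ at which all $\omega_n=1$. They are polynomials of degree $N$ in $v=RNk$ variables. Take $k=\lceil(C_0R)^{1/(N-1)}\rceil$ with $C_0$ large. By Warren's bound, these entries have at most $e^{p/10}$ sign patterns.

A random $\sigma$ agrees with a given pattern in at least $3p/4$ places with probability at most $e^{-p/8}$. So some $\sigma$ disagrees with every pattern in at least $p/4$ places. For this choice, $\|\mu-\nu\|_F\ge\frac14(2k)^{-N}k^{N/2}$. By (1), the error is at least $ck^{-N}\ge cR^{-\alpha'}$. ∎
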